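\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Stationarity of Nonconvex ADMM with an Arbitrary Penalty:
What Residuals and Multipliers Certify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) is often run on
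nonconvex problems with a penalty parameter for which no convergence theorem
is available. Its output must then be judged from the run itself.
Magn\'usson, Weeraddana, Rabbat, and Fischione stated that convergence of the
multipliers makes every limit point stationary. This paper shows that the
statement is false in general and determines when it is true. For
semialgebraic problems, and for infinitely smooth ones, much less is needed:
at every penalty, and with nonconvex constraints in both blocks, a bounded
run that becomes feasible also becomes stationary. In the semialgebraic case
a finite-time bound is given. For finitely smooth problems there are sharp
thresholds. If an agent has $n$ variables, a cost of class $C^{j,\alpha}$,
and a multiplier converging at the rate $t^{-\beta}$, then stationarity is
guaranteed if and only if $n\le2$, or $j+\alpha\ge n$, or $\beta>1/2$. The
counterexamples are unconstrained and have strongly convex subproblems.
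Convergent multipliers do not imply convergent iterates, even for quartic
polynomials. Finally, the results are applied to cooperative localization in
sensor networks.
\end{abstract}

\begin{IEEEkeywords}
Nonconvex optimization, ADMM, stopping criteria, Morse--Sard theorem,
distributed optimization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{arge} nonconvex problems in localization, power networks,
and matrix factorization are commonly split among several agents and solved
by ADMM. Global convergence theorems for this method require regularity of
the blocks and a sufficiently large penalty parameter. In applications the
regularity may be missing, and the penalty is tuned by hand. It is therefore
important to know what can be concluded from a run that looks successful.
This paper studies two such observations: that the coupling constraint
becomes satisfied, and that the multipliers settle. No lower bound is placed
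on the penalty.

\subsection{Related Literature}

Convergence of nonconvex ADMM for large penalties is known when one block is
smooth and unconstrained \cite{HLR,LP,WYZ,TP}. Lin, Yang, Chen, and Ma
\cite{LYCM} recently treated two nonsmooth prox-regular blocks under a
subtransversality condition, again for large penalties. They also showed that
asymptotic feasibility can fail when this condition is weakened. Local
results are given in \cite{Har,XYL}.

A second line of work allows any penalty and makes assumptions on the run.
Xu, Yin, Wen, and Zhang \cite{XYWZ} obtained stationary limit points for a
matrix factorization problem when the multipliers are bounded and have square
summable increments. This makes the augmented Lagrangian decrease up to a
summable error. Magn\'usson, Weeraddana, Rabbat, and Fischione
\cite[Proposition~3]{MWRF} stated the same conclusion for general
continuously differentiable data, assuming only that the multipliers
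converge. That statement is the starting point of this paper.

Several of our tools have earlier sources. The level-crossing argument of
Lemma~\ref{lem:cross} goes back to Nurminskii \cite{Nur}, and its combination
with Sard's theorem is standard in stochastic approximation \cite{BHS,DDKL}.
Nearly critical values are used in \cite{BLMP} to study inexact subgradient
methods. Functions that are not constant on an arc of critical points are due
to Whitney \cite{Whi}; we use the quasi-arc form of Norton \cite{Nor}. Such
functions are known to produce pathological gradient and subgradient dynamics
\cite{Hur,RZ}. The additional difficulty for ADMM is that there are no errors
or step sizes to choose: a fixed, exactly executed iteration has to generate
the perturbations itself.

\subsection{Notation and Definitions}

The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$. A function is of
class $C^{j,\alpha}$, $0<\alpha\le1$, if its derivatives of order $j$ exist
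and are locally $\alpha$-H\"older. A \emph{null} set has Lebesgue measure
zero. The limiting normal cone \cite{RW} to $\X$ at $x$ is $N_\X(x)$.
\emph{Definable} means definable in one fixed o-minimal structure on the real
field \cite{vdD}. Semialgebraic sets and functions are the basic example.

\begin{defin}[FON]
A set is \emph{regular} if it is described by finitely many $C^\infty$
equalities and inequalities whose active gradients are linearly independent
at each of its points. In particular, $\R^n$ is regular. The \emph{first
order necessary (FON)} conditions of a problem with differentiable data are
its Karush--Kuhn--Tucker conditions.
\end{defin}

\section{Problem Statement, Background, and Contribution}

We first introduce the problem and the multiplier test. We then collect the
results from real analysis that are used later, and summarize the
contribution.

\subsection{Problem Statement}

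The problem is
\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize} && f(x)+g(z)\\
&\text{subject to} && x\in\X,\quad z\in\Z,\quad Ax+Bz=c,
\end{aligned}
\end{equation}
with $c\in\R^q$. Throughout, $\X$ and $\Z$ are closed, $f$ and $g$ are
continuous, and the problem is feasible. No convexity is assumed.

The first block may be shared among $N$ agents. By this we mean that
$x=(x_1,\dots,x_N)$ with $x_i\in\R^{n_i}$, and
\[
f=\textstyle\sum_i f_i(x_i),\quad \X=\prod_i\X_i,\quad
A=\diag(A_1,\dots,A_N).
\]
The multiplier $y=(y_1,\dots,y_N)$ is partitioned like the rows of $A$. Since
$N=1$ is allowed, this is no restriction.

\subsection{ADMM and the Multiplier Test}

For $w=(x,z,y)\in\X\times\Z\times\R^q$ and a fixed $\rho>0$, put
$r(w)=Ax+Bz-c$ and
\[
L(w)=f(x)+g(z)+y\tr r(w)+\tfrac\rho2\|r(w)\|^2 .
\]
Given $z(0)$ and $y(0)$, ADMM performs the updates
\begin{align*}
x(t{+}1)&\in\argmin_{x\in\X}L(x,z(t),y(t)),\\
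z(t{+}1)&\in\argmin_{z\in\Z}L(x(t{+}1),z,y(t)),\\
y(t{+}1)&=y(t)+\rho\,(Ax(t{+}1)+Bz(t{+}1)-c).
\end{align*}
Any such sequence $w(t)$, with ties broken arbitrarily, is an \emph{exact
run}. We write $r(t)=r(w(t))$ and $L(t)=L(w(t))$.

\begin{defin}
A triple $w=(x,z,y)$ is a \emph{rest point} if $r(w)=0$, $x$ minimizes
$L(\cdot,z,y)$ over $\X$, and $z$ minimizes $L(x,\cdot,y)$ over $\Z$.
\end{defin}

If $f,g\in C^1$ and $\X,\Z$ are regular, then a rest point satisfies the FON
conditions of \eqref{eq:P}. Indeed, the penalty term has zero gradient where
$r=0$, so it suffices to combine the FON conditions of the two minimizations.

Proposition~3 of \cite{MWRF} asserts that if $y(t)$ converges, then all limit
points satisfy the FON conditions. The subproblems may be solved locally or
globally. The proof derives
\begin{equation}\label{eq:dualres}
B(z(t{+}1)-z(t))\to0
\end{equation}
from convergence of the series $\sum_t(Ax(t)+Bz(t{+}1)-c)$. Since
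$\sum_t r(t)$ converges, however, that series converges exactly when $Bz(t)$
does, and this is not among the hypotheses. With arbitrary local minimizers
the assertion is easy to refute.

\begin{example}\label{ex:local}
Let $f(x)=x^4-3x^2$, $g=0$, and $\rho=1$, with the constraint $x=z$ on $\R$.
For $z=\pm1$, the point $x=-z$ is a strict local minimizer of
$f(x)+\frac12(x-z)^2$. Hence $x(t)=z(t)=(-1)^t$, $y(t)=0$ is a run with
locally solved subproblems. But $f'(\pm1)\ne0$.
\end{example}

This example only exploits an uphill choice of local minimizer. The
substantive question is: \emph{when the subproblems are solved exactly, what
do a vanishing residual and a convergent multiplier certify?}

\subsection{Background}

\begin{fact}[Morse--Sard, in the form of Bates \cite{Bat}]\label{f:sard}
The critical values of a real function on an open subset of $\R^n$ form a
null set if $n\ge2$ and the function is $C^{n-1,1}$, or if $n=1$ and it is
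$C^1$.
\end{fact}

\begin{fact}[Whitney extension {\cite[Ch.~VI, Thm.~4]{Ste}}]\label{f:ext}
Let $S\subset\R^n$ be compact, $j\ge1$, and $0<\alpha\le1$. If
$|\phi(a)-\phi(b)|\le C\|a-b\|^{j+\alpha}$ on $S$, then $\phi$ extends to a
$C^{j,\alpha}$ function on $\R^n$ whose derivatives of orders $1,\dots,j$ are
bounded and vanish on $S$.
\end{fact}

\begin{fact}[Assouad {\cite[Sec.~4]{Ass}}]\label{f:arc}
If $1<s<n$, there are $\Gamma:[0,1]\to\R^n$ and $C\ge1$ such that, for all
$a,b$,
\[
C^{-1}|a-b|^{1/s}\le\|\Gamma(a)-\Gamma(b)\|\le C|a-b|^{1/s}.
\]
\end{fact}

\begin{fact}[Definable choice and cell decomposition
{\cite[Chs.~3, 6]{vdD}}]\label{f:def}
Let $(S_\epsilon)_{0<\epsilon\le1}$ be a definable family of sets and $\phi$
a definable function. There are an integer $N_0$ and points
$p(a,\epsilon)\in S_\epsilon$ with $\phi(p(a,\epsilon))=a$, for
$a\in\phi(S_\epsilon)$, with the following property. Each $\phi(S_\epsilon)$
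is a union of at most $N_0$ points and intervals, on each of which the
coordinates of $p(\cdot,\epsilon)$ are continuous and monotone.
\end{fact}

\subsection{Contribution and Structure of the Paper}

Section~\ref{sec:pos} contains the positive results. For definable problems,
and for $C^\infty$ problems with regular sets, every limit point of a bounded
exact run with $r(t)\to0$ is a rest point (Proposition~\ref{p:feas}). Thus a
bounded run can fail to become stationary only by failing to become feasible.
Neither convergence of the multipliers nor summability of their increments is
needed. Proposition~\ref{p:finite} is a finite-time version. If the
multipliers do converge, conditions on the individual agents suffice, and
nothing further is required of $g$ and $\Z$ (Proposition~\ref{p:dual}).

Section~\ref{sec:neg} shows that these conditions are sharp. Every bounded
proximal point sequence with polynomially decaying errors, for a cost with
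Hessian at least $-\rho/2$, is eventually the trajectory of one agent in an
exact run with convergent multipliers (Proposition~\ref{p:real}). This
refutes the multiplier test even for strongly convex subproblems, and gives
the exact thresholds in dimension, smoothness, and rate
(Corollary~\ref{c:sharp}). Proposition~\ref{p:quartic} shows that the
positive results cannot be strengthened to convergence of the iterates.
Section~\ref{sec:loc} treats localization.

\section{When ADMM Certifies Stationarity}\label{sec:pos}

\subsection{Basic Properties}

Define the gap $D(w)=L(w)-\inf_{x'\in\X}L(x',z,y)$, and let $D(t)=D(w(t))$.
This is the decrease achieved by the next $x$-update, so it is available at
runtime. Expanding the square shows that $D(w)$ is the least number in
$[0,\infty]$ such that, for all $x'\in\X$,
\begin{multline}\label{eq:D}
f(x')-f(x)+(y+\rho r(w))\tr A(x'-x)\\
+\tfrac\rho2\|A(x'-x)\|^2\ge-D(w).
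\end{multline}
Let $\G$ be the set of triples $w$ such that, for all $z'\in\Z$,
\begin{equation}\label{eq:G}
g(z')-g(z)+y\tr B(z'-z)+\tfrac\rho2\|B(z'-z)\|^2\ge0 .
\end{equation}
The set $\G$ is closed and $D$ is lower semicontinuous. The rest points are
exactly the $w\in\G$ with $r(w)=0$ and $D(w)=0$.

\begin{lemma}\label{lem:basic}
Along an exact run, for $t\ge1$, we have $w(t)\in\G$ and
\begin{equation}\label{eq:L}
L(t{+}1)\le L(t)-D(t)+\rho\|r(t{+}1)\|^2 .
\end{equation}
Moreover, with $\hat y(t)=2y(t)-y(t{-}1)$, the point $x_i(t{+}1)$ minimizes
over $\X_i$ the function
\begin{equation}\label{eq:prox}
f_i(x_i)+\hat y_i(t)\tr A_ix_i+\tfrac\rho2\|A_i(x_i-x_i(t))\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $y(t)=y(t{-}1)+\rho r(t)$, the left side of \eqref{eq:G} at $w(t)$
equals $L(x(t),z',y(t{-}1))-L(x(t),z(t),y(t{-}1))\ge0$. The $x$-update lowers
$L$ by $D(t)$, the $z$-update does not raise it, and the $y$-update raises it
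by $\rho\|r(t{+}1)\|^2$. Finally, $y(t)+\rho r(t)=\hat y(t)$, and the
$x$-update minimizes the left side of \eqref{eq:D}, which separates over the
agents.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $(a_t)$ be a bounded real sequence with $\limsup(a_{t+1}-a_t)\le0$, and
let $\mathcal V\subset\R$ be null. Suppose that $a\in\mathcal V$ whenever
$a_{t_k}\to a$ and $a_{t_k+1}\to a$ along some subsequence. Then $(a_t)$
converges.
\end{lemma}
\begin{proof}
Otherwise choose $a\notin\mathcal V$ strictly between the lower and upper
limits. There are infinitely many $t_k$ with $a_{t_k}\le a<a_{t_k+1}$. These
positive increments tend to zero, so both subsequences tend to $a$. This is a
contradiction.
\end{proof}

\begin{lemma}\label{lem:null}
i) Let $(S_\epsilon)_{0<\epsilon\le1}$ be a definable family of subsets of a
ball. Let $\phi$ be definable, with
$|\phi(p)-\phi(p')|\le C(\|p-p'\|^2+\epsilon^2)$ on $S_\epsilon$. Then
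$\phi(S_\epsilon)$ is covered by $N_0$ intervals of length $C'\epsilon$,
where $N_0$ and $C'$ do not depend on $\epsilon$.

ii) Let $|\phi(p)-\phi(p')|\le C\|p-p'\|^2$ on a set $S$. If $S$ and $\phi$
are definable, or if $S$ lies in a two-dimensional affine space, then
$\phi(S)$ is null.
\end{lemma}
\begin{proof}
i) On each interval in Fact~\ref{f:def}, the curve $p(\cdot,\epsilon)$ has
bounded monotone coordinates. Its length is therefore at most a constant
$\ell$ independent of $\epsilon$. Between any two parameters $a<a'$, cut it
into at most $\ell/\epsilon+1$ arcs of length at most $\epsilon$. This gives
$a'-a\le2C\epsilon^2(\ell/\epsilon+1)\le2C(\ell+1)\epsilon$.

ii) We may assume that $S$ is bounded. In the definable case apply i) with
$S_\epsilon=S$ and let $\epsilon\to0$. In the planar case extend $\phi$ to
the closure of $S$ by continuity. By Fact~\ref{f:ext}, $\phi(S)$ consists of
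critical values of a $C^{1,1}$ function on $\R^2$, so Fact~\ref{f:sard}
applies.
\end{proof}

\subsection{Algorithm Properties: Vanishing Residual}

\begin{assumption}\label{a:global}
At least one of the following holds.
\begin{enumerate}
\item[a.] $f$, $g$, $\X$, and $\Z$ are definable.
\item[b.] $f$ and $g$ are $C^\infty$, and $\X$ and $\Z$ are regular.
\item[c.] $\dim(\range A\cap\range B)\le2$.
\end{enumerate}
\end{assumption}

Condition a allows nonsmooth costs, as well as binary, rank, and sparsity
constraints in both blocks. Conditions a and b place no restriction on $A$
and $B$.

\begin{prop}\label{p:feas}
Suppose Assumption~\ref{a:global} holds, and let $\rho>0$ be arbitrary. If an
exact run is bounded and $r(t)\to0$, then $f(x(t))+g(z(t))$ converges,
$D(t)\to0$, and every limit point of the run is a rest point.
\end{prop}
\begin{proof}
Write $h(w)=f(x)+g(z)$, and let $\mathcal V$ be the set of values of $h$ at
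rest points. We first show that $\mathcal V$ is null. For two rest points
$w,w'$ we have $A(x'-x)=-B(z'-z)$. Adding \eqref{eq:D} and \eqref{eq:G}, and
then exchanging $w$ and $w'$, gives
\[
|h(w)-h(w')|\le\rho\|A(x-x')\|^2 .
\]
Under condition a, Lemma~\ref{lem:null} applies directly. Under condition c
it applies to $h$ as a function of $Ax$, which ranges in a translate of
$\range A\cap\range B$.

Under condition b, fix a set of active inequalities and form the ordinary
Lagrangian of \eqref{eq:P} with these inequalities and all the equalities. It
is a $C^\infty$ function of the primal variables and the multipliers
together. By the FON conditions, a rest point with this active set gives a
critical point of that function, with critical value $h(w)$. There are
finitely many active sets, so $\mathcal V$ is null by Fact~\ref{f:sard}.

Now take $a_t=L(t)$ in Lemma~\ref{lem:cross}. By \eqref{eq:L},
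$\limsup(a_{t+1}-a_t)\le0$. If $L(t_k)$ and $L(t_k{+}1)$ tend to the same
number $a$, then \eqref{eq:L} gives $D(t_k)\to0$. Any limit point of $w(t_k)$
is then a rest point, and $a\in\mathcal V$. Hence $L(t)$ converges. By
\eqref{eq:L} again, $D(t)\to0$, so all limit points are rest points. Finally,
$L(t)-h(w(t))\to0$.
\end{proof}

\begin{remark}
Under a constraint qualification, only the primal iterates need to be assumed
bounded. For $f,g\in C^1$ the updates give
\begin{align}
-\nabla f(x(t))-A\tr\big(y(t)-\rho B\Delta z(t)\big)&\in N_\X(x(t)),
\label{eq:fox}\\
-\nabla g(z(t))-B\tr y(t)&\in N_\Z(z(t)),\label{eq:foz}
\end{align}
where $\Delta z(t)=z(t)-z(t{-}1)$. Also $y(t)-y(0)\in\range[A\ B]$. If
$\|y(t_k)\|\to\infty$, divide by this norm and pass to a subsequence. We
obtain a feasible limit point $(x,z)$ and a unit vector
$\lambda\in\range[A\ B]$ with $-A\tr\lambda\in N_\X(x)$ and
$-B\tr\lambda\in N_\Z(z)$. If no such $\lambda$ exists, $y(t)$ is bounded.
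\end{remark}

Summing \eqref{eq:L} bounds the number of iterations with a large gap, but
the bound grows with the length of the run. For definable problems this
dependence can be removed.

\begin{prop}\label{p:finite}
Suppose Assumption~\ref{a:global}.a holds. For every $\rho>0$ and every
closed ball $K$ there is a constant $C$ with the following property. If
$0<\epsilon\le1$ and an exact run satisfies $w(t)\in K$ and
$\|r(t)\|\le\epsilon$ for $1\le T_0\le t\le T_1$, then
\[
\sum_{t=T_0}^{T_1-1}\big(D(t)-C\epsilon\big)_+\le C .
\]
In particular, $D(t)\le2C\epsilon$ for all but at most $1/\epsilon$ of the
indices in the sum, however long the window is.
\end{prop}
\begin{proof}
Consider the definable family
\[
S_\epsilon=\{w\in K\cap\G:\ \|r(w)\|\le\epsilon,\ D(w)\le\rho\epsilon^2\}.
\]
Let $w,w'\in S_\epsilon$ have residuals $r,r'$. Adding \eqref{eq:D} and
\eqref{eq:G} gives
\[
h(w')-h(w)+y\tr(r'-r)\ge-C_1(\|w'-w\|^2+\epsilon^2).
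\]
The left side differs from $L(w')-L(w)$ by
$(y'-y)\tr r'+\frac\rho2(\|r'\|^2-\|r\|^2)$. By symmetry,
$|L(w')-L(w)|\le C_2(\|w'-w\|^2+\epsilon^2)$. Lemma~\ref{lem:null}.i now
shows that
\[
U=L(S_\epsilon)+[0,\rho\epsilon^2]
\]
has measure at most $C_3\epsilon$.

Let $[a_0,a_1]$ contain $L(K\cap\G)$, and let $\psi(a)$ be the measure of
$[a_0,a]\setminus U$. We claim that, for $T_0\le t<T_1$,
\begin{equation}\label{eq:psi}
\psi(L(t))-\psi(L(t{+}1))\ge\big(D(t)-(\rho+C_3)\epsilon\big)_+ .
\end{equation}
If $L(t{+}1)>L(t)$, then \eqref{eq:L} gives $D(t)<\rho\epsilon^2$. Hence
$w(t)\in S_\epsilon$ and $[L(t),L(t{+}1)]\subset U$, so both sides of
\eqref{eq:psi} vanish. Otherwise the left side is at least
$(L(t)-L(t{+}1)-C_3\epsilon)_+$, and \eqref{eq:psi} follows from
\eqref{eq:L}. Sum \eqref{eq:psi} and take $C=\max\{\rho+C_3,\,a_1-a_0\}$.
\end{proof}

\subsection{Algorithm Properties: Convergent Multipliers}

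If $y(t)\to\bar y$, then by \eqref{eq:prox} each agent performs a proximal
point iteration with a vanishing perturbation. The agents can therefore be
examined one at a time.

\begin{assumption}\label{a:agent}
Each agent $i$ satisfies at least one of the following.
\begin{enumerate}
\item[a.] $f_i$ and $\X_i$ are definable.
\item[b.] $f_i\in C^1\cap C^{n_i-1,1}$ and $\X_i$ is regular.
\item[c.] $\rank A_i\le2$.
\item[d.] $\sum_t\|y_i(t)-\bar y_i\|^2<\infty$.
\end{enumerate}
\end{assumption}

The smoothness in condition b depends on the dimension of one agent and not
on the size of the network.

\begin{prop}\label{p:dual}
Let $\rho>0$ be arbitrary. Consider an exact run with $x(t)$ bounded and
$y(t)\to\bar y$, and suppose Assumption~\ref{a:agent} holds. Then
\eqref{eq:dualres} holds, and every limit point of the run is a rest point.
\end{prop}
\begin{proof}
Fix $i$. Put $\phi(p)=f_i(p)+\bar y_i\tr A_ip$,
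$e(t)=\hat y_i(t)-\bar y_i$, and $d(t)=\|A_i(x_i(t{+}1)-x_i(t))\|$. Then
$e(t)\to0$. Comparing $x_i(t{+}1)$ with $x_i(t)$ in \eqref{eq:prox}, and
using $\|e\|d\le\rho d^2/4+\|e\|^2/\rho$, gives
\begin{equation}\label{eq:agent}
\phi(x_i(t{+}1))+\tfrac\rho4d(t)^2\le\phi(x_i(t))+\tfrac1\rho\|e(t)\|^2 .
\end{equation}
Let $\F$ be the set of $p\in\X_i$ that minimize
$\phi+\frac\rho2\|A_i(\cdot-p)\|^2$ over $\X_i$. Passing to the limit in
\eqref{eq:prox} shows that
\begin{equation}\label{eq:closed}
d(t_k)\to0\ \text{ and }\ x_i(t_k{+}1)\to p\quad\Longrightarrow\quad p\in\F .
\end{equation}

We show that $d(t)\to0$. Under condition d, sum \eqref{eq:agent}. Under each
of the other conditions, $\phi(\F)$ is null. For a and c this follows from
Lemma~\ref{lem:null}.ii, since
$|\phi(p)-\phi(p')|\le\frac\rho2\|A_i(p-p')\|^2$ on $\F$. Under b, each
$p\in\F$ is a critical point of $\phi$ restricted to the manifold of points
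of $\X_i$ that have the same active constraints as $p$. These finitely many
manifolds have dimension at most $n_i$, so Fact~\ref{f:sard} applies in
charts. By \eqref{eq:agent}, \eqref{eq:closed}, and Lemma~\ref{lem:cross},
$\phi(x_i(t))$ converges. Then \eqref{eq:agent} gives $d(t)\to0$.

This holds for all agents, and $r(t)=(y(t)-y(t{-}1))/\rho\to0$. Hence
\eqref{eq:dualres} holds. A limit point $w$ lies in $\G$ and has $r(w)=0$,
and \eqref{eq:closed} gives $D(w)=0$.
\end{proof}

\begin{remark}
Local solutions are admissible if they do not go uphill. Let $f,g\in C^1$,
let all sets be regular, and let each agent satisfy b or d. Suppose that
every update returns a FON point of its subproblem, and that \eqref{eq:prox}
is no larger at $x_i(t{+}1)$ than at $x_i(t)$. Then \eqref{eq:agent} still
holds, and so does \eqref{eq:closed} with
$\F=\{p:-\nabla\phi(p)\in N_{\X_i}(p)\}$. The same proof gives
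\eqref{eq:dualres}, and the FON conditions follow from
\eqref{eq:fox}--\eqref{eq:foz}. Example~\ref{ex:local} shows that the descent
requirement cannot be dropped.
\end{remark}

\section{When the Multiplier Test Fails}\label{sec:neg}

In this section $\X$ and $\Z$ are the whole space and the coupling constraint
is $x-z=0$. We take $\rho=1$. Multiplying $f$, $g$, and $y$ by $\rho$
transfers every example to any other penalty. For differentiable costs and
strongly convex subproblems, the exact runs are the solutions of
\begin{align}
\nabla f(x(t{+}1))+y(t)+x(t{+}1)-z(t)&=0,\label{eq:1}\\
y(t)+x(t{+}1)-z(t{+}1)&=y(t{+}1),\label{eq:2}\\
\nabla g(z(t{+}1))&=y(t{+}1).\label{eq:3}
\end{align}

\subsection{Prescribing the Trajectory of an Agent}

If an agent has cost $W$ and a multiplier of order $t^{-\beta}$, then by
\eqref{eq:prox} its trajectory $u(t)$ satisfies
\begin{equation}\label{eq:pseudo}
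u(t)-u(t{+}1)-\nabla W(u(t{+}1))=O(t^{-\beta}).
\end{equation}
The next proposition shows that ADMM imposes no further restriction. The idea
is to add a second agent whose iterates wind around a slowly shrinking torus.
Its position identifies the iteration number, so $g$ can supply a prescribed
perturbation at each step.

\begin{prop}\label{p:real}
Let $W\in C^2(\R^n)$ with $\nabla^2W\succeq-\frac12I$. Let $u(t)$ be a
bounded sequence satisfying \eqref{eq:pseudo} with $0<\beta\le1$. Fix an
integer $k\ge2$ and $0<\gamma<\beta/(k-1)$. Then there are integers $m,T$, a
quadratic form $f_2$ on $\R^{2m}$, and $g\in C^k(\R^{n+2m})$ such that, for
$f(x)=W(x_1)+f_2(x_2)$, both subproblems are strongly convex and a bounded
exact run satisfies
\begin{gather*}
x_1(t)=u(t+T),\qquad x_2(t)\to0,\\
y_1(t)=O(t^{-\beta}),\qquad y(t)=O(t^{-\gamma}).
\end{gather*}
\end{prop}
\begin{proof}
Choose $m$ so large that $\mu=\gamma+2/m$ satisfies $(k-1)\mu<\beta$. In
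particular $\mu<1$.

\emph{1) A rotating run.} For an integer $\nu\ge1$, the set of
$\theta\in(0,\pi)^m$ with $\max_j|e^{i\nu\theta_j}-1|<\nu^{-2/m}$ has measure
$O(\nu^{-2})$. By the Borel--Cantelli lemma, we can fix $\theta$ and $c_0>0$
such that
\begin{equation}\label{eq:dioph}
\max_j|e^{i\nu\theta_j}-1|\ge c_0\nu^{-2/m}\quad\text{for all }\nu\ge1 .
\end{equation}
Put $h_j=8-6\cos\theta_j$, $b_j=\sqrt{2h_j-1}$, and
\[
H_j=\begin{bmatrix}2&b_j\\b_j&h_j\end{bmatrix},\qquad
P_j=\begin{bmatrix}0&0\\0&2\end{bmatrix}.
\]
Since $\det H_j=1$, we have $H_j\succ0$. Let $H=\diag(H_j)$, $P=\diag(P_j)$,
$f_2(v)=\frac12v\tr(H^{-1}-I)v$, and
\begin{equation}\label{eq:M}
M=(I+P)^{-1}\big(P+H(I-P)\big).
\end{equation}
The $j$th block of $M$ has rows $(2,-b_j)$ and $(b_j/3,(2-h_j)/3)$. Its
determinant is $1$ and its trace is $2\cos\theta_j$. Hence there is a
Euclidean norm $|\cdot|_*$ in which the $m$ planes are orthogonal and $M$
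rotates the $j$th plane by $\theta_j$. Fix $\zeta$ with $|\zeta|_*=1$ and a
nonzero component in every plane. The bounded sequences
\begin{gather*}
z^\circ(t)=M^t\zeta,\qquad y^\circ(t)=Pz^\circ(t),\\
x^\circ(t)=H(I-P)z^\circ(t{-}1)
\end{gather*}
satisfy \eqref{eq:1}, with $f_2$ in place of $f$, and \eqref{eq:2}.

\emph{2) The desired run.} For $t\ge1$ set
$x(t)=(u(t),t^{-\gamma}x^\circ(t))$. Starting from $y(0)=0$, define
\begin{align*}
\hat y(t)&=x(t)-x(t{+}1)-\nabla f(x(t{+}1)),\\
y(t)&=\tfrac12\big(y(t{-}1)+\hat y(t)\big),\\
z(t)&=x(t)-y(t)+y(t{-}1).
\end{align*}
Substitution shows that \eqref{eq:1} and \eqref{eq:2} hold. It remains to
construct $g$ so that \eqref{eq:3} holds.

A recursion $a(t)=\frac12a(t{-}1)+O(t^{-\sigma})$ with $\sigma>0$ implies
$a(t)=O(t^{-\sigma})$. Thus \eqref{eq:pseudo} gives $y_1(t)=O(t^{-\beta})$.
By step 1,
\[
\hat y_2(t)=t^{-\gamma}\big(2y^\circ(t)-y^\circ(t{-}1)\big)+O(1/t).
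\]
The same observation, applied to $y_2(t)-t^{-\gamma}y^\circ(t)$, gives
\begin{equation}\label{eq:clock}
(y_2(t),z_2(t))=t^{-\gamma}(y^\circ(t),z^\circ(t))+O(1/t).
\end{equation}
Consequently $y(t)=O(t^{-\gamma})$, and
\[
e(t):=y(t)-(0,Pz_2(t))=O(t^{-\beta}).
\]

\emph{3) Separation.} For integers $\tau>t$,
\begin{multline*}
|t^{-\gamma}z^\circ(t)-\tau^{-\gamma}z^\circ(\tau)|_*^2\\
=(t^{-\gamma}-\tau^{-\gamma})^2+(t\tau)^{-\gamma}|M^{\tau-t}\zeta-\zeta|_*^2 .
\end{multline*}
This is at least a positive constant times $t^{-2\mu}$. For $\tau>2t$ use the
first term, and for $\tau\le2t$ use the second term and \eqref{eq:dioph}.
Since $\mu<1$, the errors in \eqref{eq:clock} are negligible. So there is
$c_1\in(0,1)$ such that, with $\eta_t=c_1t^{-\mu}$ and $T$ large,
\[
\|z(t)-z(\tau)\|\ge3\eta_t\qquad(\tau>t\ge T).
\]
The closed balls with centers $z(t)$ and radii $\eta_t$, $t\ge T$, are
therefore disjoint.

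\emph{4) Interpolation.} Let $\chi$ be a $C^\infty$ function supported in the
unit ball and equal to $1$ near $0$. Define
\[
g(z)=\tfrac12z_2\tr Pz_2
+\sum_{t\ge T}\chi\Big(\frac{z-z(t)}{\eta_t}\Big)\,e(t)\tr(z-z(t)).
\]
The $t$th term has $C^k$ norm $O(t^{-\beta+(k-1)\mu})$, which tends to zero.
As the supports are disjoint, the series converges in $C^k$. For large $T$
the Hessian of its sum has norm at most $1/2$. Hence the $z$-subproblem is
strongly convex. So is the $x$-subproblem, whose Hessian is
$\diag(\nabla^2W+I,H^{-1})$. Finally,
$\nabla g(z(t))=(0,Pz_2(t))+e(t)=y(t)$ for $t\ge T$, which is \eqref{eq:3}.
The required run starts at $(z(T),y(T))$.
\end{proof}

\subsection{Nonstationary Limit Points and Sharp Thresholds}

We now construct a sequence that repeatedly climbs an arc of critical points
and slides back down a ramp.

\begin{lemma}\label{lem:loop}
Let $n\ge3$ and $0<\alpha<1$. There are $W\in C^{n-1,\alpha}(\R^n)$ with
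$\|\nabla^2W\|\le\frac12$ and a bounded sequence $u(t)$ that satisfies
\eqref{eq:pseudo} with $\beta=1/2$ and has a limit point $\bar u$ with
$\nabla W(\bar u)\ne0$.
\end{lemma}
\begin{proof}
\emph{1) The function.} Put $s=n-1+\alpha>2$, and take the arc $\Gamma$ of
Fact~\ref{f:arc}. Its Hausdorff dimension $s$ is not an integer, so it is not
convex. Some chord therefore leaves the arc. Taking a component of the part
that lies outside, we obtain a segment $S=[\Gamma(a),\Gamma(b)]$, $a<b$, that
meets the arc only at its endpoints. Let $\Lambda$ be its length and
$v=(\Gamma(b)-\Gamma(a))/\Lambda$.

Choose a Lipschitz function $\ell$ on $[0,1]$ that equals $0$ near $a$ and
$1$ near $b$. Then
$|\ell(\tau)-\ell(\tau')|\le C\|\Gamma(\tau)-\Gamma(\tau')\|^s$.
Fact~\ref{f:ext} gives $W_0\in C^{n-1,\alpha}$ with
$W_0(\Gamma(\tau))=\ell(\tau)$, whose derivatives of orders $1,\dots,n-1$ are
bounded and vanish on the arc.

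Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\Lambda/3]$
and to $1$ on $[2\Lambda/3,\infty)$. Put $W_1(u)=\psi(v\tr(u-\Gamma(a)))$. At
points of the arc near either endpoint of $S$, the functions $W_0$ and $W_1$
agree together with their derivatives up to order $n-1$. The rest of the arc
has positive distance from $S$. Take a smooth compactly supported $\chi$ that
equals $1$ near $S$ and vanishes near that rest of the arc, and set
\[
W=\varepsilon\big(W_0+\chi(W_1-W_0)\big).
\]
Choose $\varepsilon>0$ so that $\|\nabla^2W\|\le\frac12$. Then
$W=\varepsilon W_1$ near $S$, and the derivatives of $W$ of orders
$1,\dots,n-1$ vanish on the arc. By Taylor's formula, on bounded sets,
\begin{equation}\label{eq:flat}
\|\nabla W(u)\|\le C\operatorname{dist}(u,\Gamma([0,1]))^{s-1}.
\end{equation}

The sequence consists of loops $j=1,2,\dots$, each beginning and ending at
$\Gamma(a)$. For loop $j$ put $\nu=2^j$ and $\delta=\delta_j=\nu^{-(s-1)/s}$.
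By the \emph{error} of a step we mean the left side of \eqref{eq:pseudo}.

\emph{2) The climb.} Divide $[a,b]$ into $\nu$ equal parts, and join the
images of consecutive division points by chords. Each chord has length
$O(\nu^{-1/s})$, so $\|\nabla W\|=O(\delta)$ on it by \eqref{eq:flat}.
Traverse each chord in $\lceil\nu^{-1/s}/\delta\rceil$ equal steps. The steps
have length $O(\delta)$ and hence error $O(\delta)$. Since
$\delta\le\nu^{-1/s}$, we reach $\Gamma(b)$ in at most
$2\nu^{1-1/s}/\delta=2\delta^{-2}$ steps.

\emph{3) The descent.} Parametrize $S$ as $\Gamma(a)+\lambda v$. The map
$\Theta(\lambda)=\lambda+\varepsilon\psi'(\lambda)$ is an increasing
bijection of $[0,\Lambda]$ with $\Theta(\lambda)\ge\lambda$. Starting from
$\lambda=\Lambda$, iterate
\[
\lambda^+=\Theta^{-1}\big((\lambda-\delta)_+\big).
\]
Each step has error of norm $\lambda-\Theta(\lambda^+)\le\delta$, and $0$ is
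reached in at most $\Lambda/\delta+1$ steps.

The $\delta_j$ decrease geometrically, so an index $t$ in loop $j$ satisfies
$t=O(\delta_j^{-2})$. Its error is thus $O(\delta_j)=O(t^{-1/2})$.

Finally, fix $\lambda_*$ with $\psi'(\lambda_*)>0$. Every descent has a step
with $\lambda^+\le\lambda_*<\lambda$, and then
$\Theta(\lambda^+)>\lambda_*-\delta_j$. A limit point $\bar\lambda$ of these
$\lambda^+$ satisfies $\bar\lambda\le\lambda_*\le\Theta(\bar\lambda)$. If
$\psi'(\bar\lambda)$ were zero, this would force $\bar\lambda=\lambda_*$, a
contradiction. So $\bar u=\Gamma(a)+\bar\lambda v$ is not critical.
\end{proof}

\begin{prop}\label{p:counter}
Let $n\ge3$, $0<\alpha<1$, $k\ge2$, and $0<\gamma<1/(2k-2)$. There are
$f_1\in C^{n-1,\alpha}(\R^n)$, a quadratic form $f_2$, and $g\in C^k$, with
strongly convex subproblems, and a bounded exact run with
\[
y(t)=O(t^{-\gamma}),\qquad y_1(t)=O(t^{-1/2}),
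\]
that has a limit point at which the FON conditions fail for every multiplier.
\end{prop}
\begin{proof}
Apply Proposition~\ref{p:real} to Lemma~\ref{lem:loop}. Along a subsequence,
both $x(t)$ and $z(t)$ tend to $p=(\bar u,0)$. By \eqref{eq:3},
$\nabla g(p)=0$. Hence $\nabla f(p)+\nabla g(p)=(\nabla W(\bar u),0)\ne0$.
\end{proof}

All hypotheses of \cite[Proposition~3]{MWRF} hold in this example. Taking
$n=k+1$ shows that no fixed finite order of smoothness of $f$ and $g$ repairs
the statement in all dimensions. Taking $k=2$ shows that the condition
$\sum_t\|y(t{+}1)-y(t)\|^2<\infty$, which suffices for bounded runs by
\eqref{eq:L}, becomes insufficient if the exponent $2$ is replaced by any
larger number.

\begin{corollary}\label{c:sharp}
Fix integers $n,j\ge1$ and $k\ge2$, and numbers $\alpha\in(0,1]$ and
$\beta,\rho>0$. Consider all problems of minimizing $f_1(x_1)+f_2(x_2)+g(z)$
subject to $x=z$, where $f_1\in C^{j,\alpha}(\R^n)$, $f_2$ is a quadratic
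form in any number of variables, and $g\in C^k$. Consider all their bounded
exact runs with $y(t)\to\bar y$ and $y_1(t)-\bar y_1=O(t^{-\beta})$. Every
limit point of every such run satisfies the FON conditions if and only if
\[
n\le2\quad\text{or}\quad j+\alpha\ge n\quad\text{or}\quad\beta>1/2 .
\]
\end{corollary}
\begin{proof}
In these three cases the first agent satisfies Assumption~\ref{a:agent}.c, b,
and d, respectively, and the second agent satisfies a. So
Proposition~\ref{p:dual} applies. In the remaining case, use
Proposition~\ref{p:counter} with an exponent $\alpha'\in(0,1)$ such that
$n-1+\alpha'>j+\alpha$.
\end{proof}

\subsection{Divergent Iterates for Polynomial Data}

For polynomial data, Proposition~\ref{p:feas} gives stationary limit points.
One might expect the \L ojasiewicz inequality to give a single limit, as it
does for large penalties \cite{LP,WYZ}. It does not.

\begin{prop}\label{p:quartic}
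Identify $\R^2$ with $\mathbb C$. For $(u,v)\in\mathbb C^2$ write
$\overline uv=a+ib$, and let
\begin{align*}
f(u,v)&=(|u|^2-1)^2+2a^2-3ab+\tfrac12b^2+\tfrac\kappa4|v|^4,\\
g(u,v)&=b^2 .
\end{align*}
For every sufficiently large $\kappa$ there is a nonempty open set of points
$z(0)$ with the following property. The exact run with $y(0)=\nabla g(z(0))$
is unique and bounded, $y(t)\to0$, and the limit points of $z(t)$ fill the
circle $\{|u|=1,\ v=0\}$ of global minimizers of $f+g$.
\end{prop}
\begin{proof}
We use one block of the matrices in \eqref{eq:M}, with $\theta=\pi/3$. Thus
$P=\diag(0,2)$,
\[
H=\begin{bmatrix}2&3\\3&5\end{bmatrix},\quad
M=\begin{bmatrix}2&-3\\1&-1\end{bmatrix},\quad
Q=\begin{bmatrix}4&-3\\-3&1\end{bmatrix},
\]
where $Q=H^{-1}-I$. The terms of $f$ and $g$ in $(a,b)$ are the quadratic
forms of $Q/2$ and $P/2$. Since $Q+P\succ0$, the circle is the set of global
minimizers.

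\emph{1) The iteration near the circle.} Let $\kappa\ge1$, $|u_0|=1$,
$z=(u_0,0)$, and $y=0$. As $Q\succ-I$, the objective of the $x$-update is at
least
\begin{multline*}
(|u|^2{-}1)^2-\tfrac12(|u|^2{-}1)|v|^2+\tfrac\kappa4|v|^4+\tfrac12|u-u_0|^2\\
\ge\tfrac3{16}|v|^4+\tfrac12|u-u_0|^2 .
\end{multline*}
It grows superlinearly and has the unique minimizer $(u_0,0)$, where its
Hessian is positive definite. The same is true of the $z$-update, since
$g\ge0$. Small changes of the inputs add small linear terms, so the global
minimizers remain unique and are analytic by the implicit function theorem.
With $y(t)=\nabla g(z(t))$, the map $z(t)\mapsto z(t{+}1)$ is therefore
analytic near the circle. It commutes with multiplication by $e^{i\varphi}$
and with $(u,v)\mapsto(u,-v)$.

\emph{2) Expansion.} Write $z=e^{i\varphi}(1+\sigma,\omega)$ with
$\sigma\in\R$ and $\omega\in\R^2$. Give $\omega$ weight $1$ and $\sigma$
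weight $2$. Let $O_l$ denote a remainder bounded by a constant, which may
depend on $\kappa$, times $(|\sigma|+|\omega|^2)^{l/2}$. Put
$\xi=H(I-P)\omega$. At $\varphi=0$, equations \eqref{eq:1}--\eqref{eq:3} show
that the $v$-components of the next iterates $x^+$ and $z^+$ are $\xi+O_3$
and $M\omega+O_3$. The parameter $\kappa$ first enters through the term
$-\kappa|\xi|^2H\xi$ in $x^+$. When $\omega=0$, the phase is unchanged, and
the radial second derivative of $f$ on the circle is $8$. Using the symmetry
in $\omega$, we get
\begin{align*}
\sigma^+&=\sigma/9+p_2(\omega)+O_4,\\
\omega^+&=M\omega+p_3(\sigma,\omega)-\kappa|\xi|^2(I{+}P)^{-1}H\xi+O_5,\\
\varphi^+&=\varphi+\Omega(\omega)+O_4 .
\end{align*}
Here $p_2$ and $\Omega$ are quadratic forms, $p_3$ is a polynomial of weight
$3$, and none of them depends on $\kappa$. To find $\Omega$, take the
imaginary part of the $u$-component of the identity
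$z^+-z=-\nabla f(x^+)-\nabla g(z^+)$. With $J(a,b)=(-b,a)$, this gives
\[
\Omega(\omega)=(Q\xi)\tr J\xi+(PM\omega)\tr JM\omega .
\]

The positive definite form
$V(\omega)=\omega_1^2-3\omega_1\omega_2+3\omega_2^2$ is invariant under $M$.
The term containing $\kappa$ contributes $-\kappa R(\omega)$ to $V(\omega^+)$
at weight $4$, where
\[
R(\omega)=|\xi|^2\,\nabla V(M\omega)\tr(I+P)^{-1}H\xi .
\]
At three consecutive points of an orbit of $M$, all with $V=1$, we find
\[
\begin{array}{ccc|rr}
\omega&\xi&M\omega&\Omega&R\\\hline
(1,0)&(2,3)&(2,1)&1&169\\
(2,1)&(1,1)&(1,1)&-1&6\\
(1,1)&(-1,-2)&(-1,0)&3&15
\end{array}
\]
In the norm $\sqrt V$, the matrix $M$ is a rotation by $\pi/3$, and $M^3=-I$.
A form of degree $2$ or $4$ that is invariant under this rotation is radial.
Hence
\begin{equation}\label{eq:avg}
\sum_{l=0}^2\Omega(M^l\omega)=3V(\omega),\quad
\sum_{l=0}^2R(M^l\omega)=190V(\omega)^2 .
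\end{equation}

\emph{3) Slow decay and unbounded winding.} Choose $C_1$ with
$|p_2|\le C_1V$, and put $C_0=2C_1+1$. Write $V_t=V(\omega(t))$. If
$|\sigma(t)|\le C_0V_t$ and $V_t$ is small, the expansion gives
$V_{t+1}=V_t+O(V_t^2)$ and $|\sigma(t{+}1)|\le C_0V_{t+1}$. By \eqref{eq:avg},
\begin{align*}
|V_{t+3}-V_t+190\kappa V_t^2|&\le C_2V_t^2+O(V_t^3),\\
\varphi(t{+}3)-\varphi(t)&=3V_t+O(V_t^2),
\end{align*}
where $C_2$ does not depend on $\kappa$. Fix $\kappa\ge1$ with
$190\kappa\ge C_2+2$. Start with $|\sigma(0)|<C_0V_0$ and $V_0>0$
sufficiently small. By induction the estimates remain valid, and
\[
V_t(1-C_3V_t)\le V_{t+3}\le V_t-V_t^2 .
\]
The upper bound gives $V_t\to0$. The lower bound then forces
$\sum_lV_{3l}=\infty$, since otherwise $\prod_l(1-C_3V_{3l})>0$. So $z(t)$
approaches the circle and $y(t)=\nabla g(z(t))\to0$, while
$\varphi(t)\to\infty$ with increments tending to zero.
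\end{proof}

\section{Application: Cooperative Localization}\label{sec:loc}

We return to the localization problem of \cite[Section~V]{MWRF}, where
settling of the multipliers was used to judge the runs. The vector $z$
collects the unknown sensor positions $z_n\in\R^2$, and $x$ collects the
local copies kept by the nodes. The coupling constraint is $x=Ez$, where $E$
has full column rank. There are no other constraints, and $g=0$. The cost $f$
is a sum of terms
\[
\big(d_{nm}^2-\|p_n-p_m\|^2\big)^2,
\]
with at least one term for each measured pair. Here $p_n$ is a local copy of
$z_n$ if $n$ is a sensor, and a known position if $n$ is an anchor.

\begin{corollary}
Suppose every sensor is joined to an anchor by a path of measurements. For
every $\rho>0$ and every initialization, an exact run with $x(t)-Ez(t)\to0$
is bounded, its objective values converge, and all its limit points satisfy
the FON conditions.
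\end{corollary}
\begin{proof}
Let $f_{(4)}$ be the quartic part of $f$. Then $f_{(4)}(Ez)$ is a sum of
terms $\|z_n-z_m\|^4$ for measured pairs of sensors, and $\|z_n\|^4$ for
sensors adjacent to an anchor. By the path condition it is positive for
$z\ne0$. Since $r(t)$ is bounded, Euler's identity gives
\[
\nabla f(x(t))\tr Ez(t)=4f_{(4)}(Ez(t))+O(1+\|z(t)\|^3).
\]
This is positive whenever $\|Ez(t)\|$ exceeds some $R_0$. By
\eqref{eq:fox}--\eqref{eq:foz}, $E\tr y(t)=0$ and
\begin{equation}\label{eq:loc}
\nabla f(x(t))+y(t)+\rho E(z(t)-z(t{-}1))=0 .
\end{equation}
Taking the inner product with $Ez(t)$ shows that
$\|Ez(t)\|\le\max\{R_0,\|Ez(t{-}1)\|\}$. So $z(t)$ and $x(t)$ are bounded,
and $y(t)$ is bounded by \eqref{eq:loc}. Now apply Proposition~\ref{p:feas}.
\end{proof}

For this problem, asymptotic agreement of the local copies therefore
certifies stationarity, and the multipliers need not be inspected.

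\section{Conclusions}

For definable problems, and for $C^\infty$ problems with regular sets, a
bounded exact ADMM run that becomes feasible also becomes stationary,
whatever the penalty. For finitely smooth problems even convergent
multipliers do not certify stationarity, and we found the exact thresholds in
the dimension, smoothness, and multiplier rate of an agent. Convergence of
the iterates is not certified even for quartic polynomials.

These results do not say that a given run becomes feasible; that requires
further assumptions, such as those in \cite{LYCM}. In
Proposition~\ref{p:counter} the cost $g$ has an arbitrary but finite order of
smoothness. Whether the thresholds of Corollary~\ref{c:sharp} remain the same
for $g\in C^\infty$ is left open.

\end{document}
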